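\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}

\title{\bf Adiabatic control of populations and relative phases along a speed-independent path through eigenvalue intersections}
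\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Schr\"odinger equation whose Hamiltonian depends analytically on the controls and has a finite group of eigenvalues separated from the rest of its spectrum. For three inputs and conical intersections, Chittaro and Mason constructed a control path which, run at speed $\eps$, takes an eigenstate to a state with prescribed occupation probabilities, with error $O(\eps)$ and uncontrolled phases. We show that the relative phases can be prescribed too. Assume that the controls for which these eigenvalues are simple form a nonempty connected set, that any two consecutive levels cross with different slopes at a double point, and that one such point is conical in three directions. Then, for every unitary map between the initial and final spectral subspaces and every $N$, there is a path, depending on $N$ but not on $\eps$, that implements the map up to a global phase with error $O(\eps^N)$. This follows from a more general criterion that does not require conicity. When all degeneracies are double points, the criterion is also necessary for paths that follow finitely many analytic arcs and meet degeneracies at finitely many times.
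\end{abstract}

\section{Introduction}

Many quantum systems driven by external fields are modelled by the Schr\"odinger equation
\begin{equation}\label{schr}
i\frac{d\psi}{dt}=H(\uu(t))\psi(t),\qquad \uu(t)\in\R^m,
\end{equation}
on a separable complex Hilbert space $\cH$. The most studied case is the bilinear one, $H(\uu)=H_0+\sum_k u_kH_k$. One asks which states can be joined by a suitable choice of the control $\uu(\cdot)$. In infinite dimension there are general obstructions to exact controllability \cite{BMS}, and approximate controllability is usually obtained with controls that must be redesigned whenever a better precision is wanted (see for instance \cite{CMSB}). Adiabatic methods work differently. A path $\gamma$ in the space of controls is chosen once, the control is $\uu(t)=\gamma(\eps t)$, and the precision is increased simply by lowering $\eps$.

Boscain, Chittaro, Mason and Sigalotti \cite{BCMS} showed, for real Hamiltonians with two inputs, that a path with corners at conical eigenvalue intersections can spread an eigenstate over several levels with prescribed probabilities. Chittaro and Mason \cite{CM} treated complex Hamiltonians with three inputs. Their main result, \cite[Theorem 4.9]{CM}, concerns a finite group $\Sigma$ of eigenvalues, separated from the rest of the spectrum, in which any two consecutive levels have a conical intersection. For an initial eigenstate and weights $p_l\geq0$ with $\sum_l p_l^2=1$, it provides a path ending at a given point $\uu^f$ such that
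\begin{equation}\label{old}
\Big\|\psi(1/\eps)-\sum_l p_l\,e^{i\vartheta_l(\eps)}\phi_l(\uu^f)\Big\|\le C\eps ,
\end{equation}
where the $\phi_l$ are the eigenstates. The phases $\vartheta_l(\eps)$ contain dynamical contributions of order $1/\eps$ and are not controlled. For the same reason, the initial state cannot be a superposition. Some remedies are discussed in \cite[Section 5]{CM}, but they require the path or its timing to be recomputed for each $\eps$.

Eigenvalue intersections have been exploited in several other ways. A conically connected discrete spectrum implies approximate controllability, phases included \cite{BGRS}, and weaker kinds of intersections give controllability criteria in finite dimension (see \cite{Liang} and its references). These results do not produce a path independent of the precision. Adiabatic paths have been used to permute levels, to control ensembles of systems and to pass through semi-conical intersections \cite{LSR,ABS1,ABS2}, with conclusions that concern populations. Geometric quantum gates do control phases, but the standard schemes rely on a level that stays degenerate \cite{ZR}, or on additional resources such as fast refocusing pulses \cite{Ekert}. To our knowledge, no result in the literature controls the relative phases, in the setting of \cite{CM}, along a path independent of $\eps$.

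The aim of this paper is to prove such a result. Let $\cE(\uu)$ be the spectral subspace associated with $\Sigma$. Given two points $\uu^s,\uu^f$, a unitary map $G:\cE(\uu^s)\to\cE(\uu^f)$ and an integer $N\geq1$, we construct a path from $\uu^s$ to $\uu^f$ such that
\begin{equation}\label{new}
\big\|\psi(1/\eps)-e^{i\vartheta(\eps)}G\psi(0)\big\|\le C\eps^N\|\psi(0)\|
\qquad\text{for all }\psi(0)\in\cE(\uu^s)\text{ and all }\eps>0 .
\end{equation}
The path depends on $G$ and $N$, and the single phase $\vartheta(\eps)$ does not depend on $\psi(0)$. We assume that $H$ is analytic in $\uu$ and that the set where $\Sigma$ is simple is nonempty and connected. A connectedness property of this kind is also used in the construction of \cite{CM} (see Remark~\ref{r:conn}). It is then enough that consecutive levels cross with different slopes at double points, and that \emph{one} of these points be conical in three directions (Corollary~\ref{c:main}). Thus \eqref{old} is extended from eigenstates to all states of $\cE(\uu^s)$ at once, and from probabilities to amplitudes, under weaker assumptions on the intersections.

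The general statement, Theorem~\ref{t:main}, allows intersections of any multiplicity and any order of contact. It requires that the level exchanges generate all permutations and that a holonomy group be the whole unitary group. Theorem~\ref{t:nec} shows that, if all degeneracies are double points, both conditions are necessary within the class of paths we use, even to obtain an error $o(1)$.

The proof combines three ideas from quantum information with an adiabatic expansion.
\begin{itemize}
\item Dynamical phases are cancelled to leading order by permuting the levels cyclically. This is a version of the spin echo of \cite{Ekert}, with slow passages through intersections in place of fast pulses.
\item Approximate inverses are made accurate by averaging over an imperfectly implemented finite group. That this is possible was discovered by Bouland and Giurgic\u{a}-Tiron \cite{BGT}, building on \cite{SCHL}.
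\item The remaining errors are removed by combining a path with slower copies of itself. This form of Richardson extrapolation is modelled on the stretched gates of Khodjasteh, Lidar and Viola \cite{KLV}. For error cancellation in the Berry phase of a gapped loop, see also \cite{Kiumi}.
\end{itemize}
Extrapolation only applies to errors that do not oscillate with $1/\eps$. We therefore prove that, along an analytic arc issuing from an arbitrary intersection, all the oscillation up to order $\eps^N$ is contained in one diagonal factor, and that this factor can be undone to the same order.

The paper is organized as follows. Section~\ref{s:prel} fixes the setting and states the adiabatic expansion. Section~\ref{s:inter} studies the intersections and gives a first control algorithm, with a low rate of convergence. Section~\ref{s:impr} raises the rate and contains the main results. Section~\ref{s:final} discusses their scope, and Appendix~\ref{app} proves the expansion.

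\section{Notation and preliminary results}\label{s:prel}

Scalar products are linear in the second argument. A unitary matrix is \emph{monomial} if it is the product of a diagonal matrix and a permutation matrix. We write $T=1/\eps$. A \emph{germ} is a function of $T$ defined for large $T$, two functions being identified if they agree for large $T$. Estimates such as $O(T^{-N})$ refer to the operator norm as $T\to+\infty$. The integer $N\ge1$ is fixed throughout.

\subsection{General setting}

Let $\omega\subset\R^m$ be open and connected. We make the following assumptions.

\medskip\noindent
{\bf (H0)} The operators $H(\uu)$, $\uu\in\omega$, are self-adjoint on a common domain $\cD$, endowed with the graph norm of one of them. The map $\uu\mapsto H(\uu)$ is real analytic with values in $\mathcal L(\cD,\cH)$.

\medskip\noindent
{\bf (H1)} There are continuous functions $f_1<f_2$ on $\omega$ and $\Gamma>0$ with the following property. The part $\Sigma(\uu)$ of the spectrum of $H(\uu)$ lying in $[f_1(\uu),f_2(\uu)]$ consists of finitely many eigenvalues of finite multiplicity, and the rest of the spectrum is at distance at least $\Gamma$ from this interval.

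\medskip
The control-affine Hamiltonians of \cite{CM} satisfy {\bf (H0)}, and {\bf (H1)} is the separation condition used there. Continuous spectrum is allowed outside $\Sigma$.

The number $n$ of eigenvalues in $\Sigma(\uu)$, counted with multiplicity, is constant, and we suppose $n\geq2$. We denote them by $\lambda_1(\uu)\le\dots\le\lambda_n(\uu)$ and set $\Lambda(\uu)=\diag(\lambda_l(\uu))$. The corresponding spectral projection $P(\uu)$, with range $\cE(\uu)$, is analytic with values in $\mathcal L(\cH,\cD)$ by the Riesz formula. For each $\uu$ we fix an isometry $F(\uu):\C^n\to\cE(\uu)$ with $H(\uu)F(\uu)=F(\uu)\Lambda(\uu)$. No continuity of $F$ is required.

\medskip\noindent
{\bf (H2)} The set $\omega_0=\{\uu\in\omega:\lambda_1(\uu)<\dots<\lambda_n(\uu)\}$ is nonempty and connected.

\medskip
Hypotheses {\bf (H0)}--{\bf (H2)} are in force from now on, and we fix a base point $\uu_0\in\omega_0$.

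\begin{definition}
A \emph{branch} at $\bar\uu\in\omega$ is a real analytic curve $c:[0,1]\to\omega$ with $c(0)=\bar\uu$ and $c(s)\in\omega_0$ for $s>0$. It is \emph{regular} if $\bar\uu\in\omega_0$.
\end{definition}

There is a branch at every $\bar\uu\in\omega$. Indeed, the discriminant $\prod_{j<l}(\lambda_j-\lambda_l)^2$ is analytic and not identically zero, so on a suitable short segment issuing from $\bar\uu$ it vanishes at most at $\bar\uu$.

By Rellich's theorem \cite[Sections II.6 and VII.3]{Kato}, along an analytic curve the eigenvalues in $\Sigma$ and an orthonormal family of eigenvectors can be labelled so as to be analytic. Along a branch $c$ their order does not change. After adjusting phases, we obtain a unique analytic family of isometries $\Phi_c(s):\C^n\to\cE(c(s))$, $s\in[0,1]$, such that
\[
H(c(s))\Phi_c(s)=\Phi_c(s)\Lambda(c(s)),\qquad \Phi_c^*\Phi_c'\ \text{has zero diagonal},\qquad \Phi_c(1)=F(c(1)).
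\]
A family with the first two properties is called a \emph{parallel eigenframe}. Since $\Phi_c=P\Phi_c$, its columns are analytic with values in $\cD$. The \emph{holonomy} of $c$ is
\[
h(c)=\Phi_c(0)^*F(c(0))\in U(n).
\]
It is the matrix of the transport $\Phi_c(1)\Phi_c(0)^*$ in the bases $F(c(0))$ and $F(c(1))$. It is diagonal if $c$ is regular.

\begin{definition}
A continuous path $\gamma:[0,L]\to\omega$, $L>0$, is \emph{tame} if it is a finite concatenation of pieces $c\circ\eta$, where $c$ is a branch and $\eta$ is a smooth monotone map from a compact interval into $[0,1]$, positive except possibly at one endpoint. It is \emph{admissible} if, moreover, it is of class $\mathcal C^N$ and its derivatives of orders $1,\dots,N$ vanish at $0$ and $L$.
\end{definition}

Every continuous piecewise analytic path that lies in $\omega_0$ except at finitely many times is tame. For a tame path $\gamma$, let $U_\gamma(T)$ be the unitary propagator over $[0,L]$ of
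\begin{equation}\label{slow}
i\,\partial_\tau\psi=T\,H(\gamma(\tau))\psi
\end{equation}
(see \cite[Theorem X.70]{RS}). This is \eqref{schr} with $\uu(t)=\gamma(\eps t)$ and $\tau=\eps t$. By Duhamel's formula, if $f:[\tau_0,\tau_1]\to\cD$ is $\mathcal C^1$ and $\psi$ solves \eqref{slow} with $\psi(\tau_0)=f(\tau_0)$, then
\begin{equation}\label{duh}
\|\psi(\tau_1)-f(\tau_1)\|\le\int_{\tau_0}^{\tau_1}\|i\dot f-TH(\gamma)f\|\,d\tau .
\end{equation}

\subsection{The adiabatic theorem up to an intersection}

Let $\cA$ be the set of matrix-valued germs of the form
\begin{equation}\label{exp}
S(T)=S_\infty+\sum_{j=1}^{qN}T^{-j/q}\,p_j(\log T)+O(T^{-N}),
\end{equation}
where $q$ is a positive integer, $S_\infty$ is a constant matrix and the $p_j$ are polynomials with matrix coefficients. This set is stable under sums, products, adjoints and dilations $T\mapsto\kappa T$ with $\kappa>0$. The same is true if $q$ is kept fixed.

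Fix a smooth nondecreasing function $\eta_0:[0,1]\to[0,1]$ with $\eta_0(\tau)=\tau^{N+1}$ on $[0,2/3]$ and $\eta_0=1$ near $1$. With a branch $c$ we associate two admissible paths and a real diagonal matrix:
\[
\gamma_c^+=c\circ\eta_0,\qquad \gamma_c^-(\tau)=\gamma_c^+(1-\tau),\qquad a_c=\int_0^1\Lambda(\gamma_c^+(\tau))\,d\tau .
\]

\begin{theorem}\label{t:adia}
For every branch $c$ there are unitary germs $S^\pm\in\cA$, with $S^\pm_\infty=h(c)^{\pm1}$, such that
\begin{align*}
U_{\gamma_c^+}(T)F(c(0))&=F(c(1))\,e^{-iTa_c}S^+(T)+O(T^{-N}),\\
U_{\gamma_c^-}(T)F(c(1))&=F(c(0))\,S^-(T)\,e^{-iTa_c}+O(T^{-N}).
\end{align*}
If $c$ is regular, $S^\pm$ can be taken diagonal.
\end{theorem}

The regular case is classical \cite{Nenciu,Teufel}, and expansions in fractional powers and logarithms at a crossing of two levels go back to Hagedorn \cite{Hagedorn}. Here the multiplicity and the order of contact at $c(0)$ are arbitrary. The proof is given in Appendix~\ref{app}.

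\section{Eigenvalue intersections and general control strategy}\label{s:inter}

\subsection{Properties of eigenvalue intersections}

A path that reaches a point along one branch and leaves it along another sees, in general, two different limit eigenbases.

\begin{definition}
Let $c,c'$ be branches at the same point, and let
\[
M(c,c')=\Phi_{c'}(0)^*\Phi_c(0)=h(c')h(c)^{-1}.
\]
The pair $(c,c')$ is a \emph{crossing} if $M(c,c')$ is monomial, and a \emph{splitting} otherwise. The permutation of a crossing is that of the matrix $M(c,c')$.
\end{definition}

\begin{definition}
A \emph{leg} from $\bar\uu$ is a sequence $\ell=(c_1,\dots,c_r)$ of branches with $c_1(0)=\bar\uu$, $c_{k+1}(0)=c_k(1)$ and $c_r(1)=\uu_0$. We set $h(\ell)=h(c_r)\cdots h(c_1)$. The \emph{holonomy group} $\cG\subset U(n)$ is generated by the unitary scalars and by the matrices $h(\ell')h(\ell)^{-1}$, where $\ell,\ell'$ are legs from a common point.
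\end{definition}

By {\bf (H2)}, every branch can be completed to a leg by adding segments. In a leg, $c_2,\dots,c_r$ are regular. Hence $h(\ell')h(\ell)^{-1}$ equals $M(c_1,c_1')$ up to diagonal factors on both sides. Our two conditions on the intersections are the following.

\medskip\noindent
{\bf (H3)} The permutations of the crossings generate the symmetric group on $n$ letters.

\medskip\noindent
{\bf (H4)} $\cG=U(n)$.

\medskip
We shall use twice the following fact, where $\mathbf 1=(1,\dots,1)$:
\begin{equation}\label{span}
\text{if }x\in\R^n\setminus\R\mathbf 1,\text{ then $\mathbf 1$ and the permutations of $x$ span }\R^n.
\end{equation}
Indeed, exchanging two unequal entries of $x$ and subtracting gives a nonzero multiple of some $e_j-e_l$, and permuting gives all such differences.

Condition {\bf (H4)} can be checked by local computations. On $\omega_0$, the Berry curvature \cite{Berry} of the $l$-th level is the two-form
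\[
\Omega_l(\vv,\ww)=-2\,\mathrm{Im}\langle\partial_\vv\phi_l,\partial_\ww\phi_l\rangle ,
\]
where $\phi_l$ is any local smooth unit eigenvector for $\lambda_l$. It is the differential of $i\langle\phi_l,d\phi_l\rangle$.

\begin{proposition}\label{p:hol}
Assume {\bf (H3)}. If there is a splitting, and $\Omega_1,\dots,\Omega_n$ are not all equal at some point of $\omega_0$, then {\bf (H4)} holds.
\end{proposition}

\begin{proof}
By {\bf (H3)}, $\cG$ contains a monomial matrix with any given permutation. Thus
\[
\mathcal B=\{x\in\R^n:e^{i\diag x}\in\cG\}
\]
is an additive group that contains $\R\mathbf 1$ and is invariant under permutations.

Choose $\uu_1\in\omega_0$ and $\vv,\ww$ such that the numbers $\Omega_l(\uu_1)(\vv,\ww)$ are not all equal. For small $r>0$, consider the closed regular branch $c_r(s)=\uu_1+r(\vv\cos2\pi s+\ww\sin2\pi s)$. By Stokes' formula $h(c_r)=e^{i\diag\xi(r)}$, where
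\[
\xi_l(r)=\int_{x^2+y^2\le r^2}\Omega_l(\uu_1+x\vv+y\ww)(\vv,\ww)\,dx\,dy .
\]
If $\ell$ is a leg from $c_r(0)$ and $\ell'=(c_r,\ell)$, then $h(\ell')h(\ell)^{-1}=h(c_r)$, all the factors being diagonal. Hence $\xi(r)\in\mathcal B$. For small $r_0>0$ we have $\xi'(r_0)\notin\R\mathbf 1$. Let $\sigma$ range over the permutations. By \eqref{span}, the map
\[
(t,(r_\sigma)_\sigma)\longmapsto t\mathbf 1+\sum_\sigma\sigma\,\xi(r_\sigma)\in\mathcal B
\]
is a submersion where all the $r_\sigma$ equal $r_0$. So $\mathcal B$ has interior points, $\mathcal B=\R^n$, and $\cG$ contains all diagonal unitary matrices.

Let $\mathfrak g$ be the real span of the matrices $gXg^{-1}$, with $g\in\cG$ and $X$ diagonal and skew-Hermitian. This space is invariant under conjugation by $\cG$. The splitting provides a non-monomial element of $\cG$, so some $Y\in\mathfrak g$ has an entry $Y_{jl}\ne0$ with $j\ne l$. For $z\in\C$, integrate $2\,\mathrm{Re}(z\bar d_jd_l)\,DYD^{-1}$ over the diagonal unitary matrices $D=\diag(d_k)$ with respect to the normalized Haar measure. The result belongs to $\mathfrak g$, and its only nonzero entries are $zY_{jl}$ and $\bar zY_{lj}$. Conjugating by monomial matrices, we get $\mathfrak g=\mathfrak u(n)$.

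We may therefore choose a basis $X_1,\dots,X_{n^2}$ of $\mathfrak u(n)$ among the matrices $gXg^{-1}$. The products $\prod_ke^{t_kX_k}$ belong to $\cG$ and cover a neighbourhood of the identity. Since $U(n)$ is connected, $\cG=U(n)$.
\end{proof}

We call $\bar\uu$ a \emph{double point of level $j$} if $\lambda_j(\bar\uu)=\lambda_{j+1}(\bar\uu)$ is the only coincidence among $\lambda_1(\bar\uu),\dots,\lambda_n(\bar\uu)$. At such a point, let $J(\vv)$ be the traceless part of the compression of $\partial_\vv H(\bar\uu)$ to the two-dimensional eigenspace. Then $J$ is a linear map from $\R^m$ to a real space of dimension three. Its rank is called the \emph{rank} of $\bar\uu$. In the setting of \cite{CM}, the conicity matrix represents $J$ in suitable coordinates, so a double point is conical if and only if it has rank three \cite[Proposition 3.2]{CM}.

\begin{proposition}\label{p:double}
Let $\bar\uu$ be a double point of level $j$.
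\begin{itemize}
\item[(i)] If its rank is at least one, there is a crossing at $\bar\uu$ whose permutation is the transposition $(j\ j{+}1)$.
\item[(ii)] If its rank is at least two, there is a splitting at $\bar\uu$.
\item[(iii)] If its rank is three, then $\Omega_j\ne\Omega_{j+1}$ at some point of $\omega_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $J(\vv)\neq0$, and take analytic eigenpairs along the line $\bar\uu+s\vv$. Differentiate the eigenvalue equation at $s=0$ and project it on the double eigenspace. This shows that the two eigenvectors diagonalize $J(\vv)$ at $s=0$, and that the two eigenvalues have different slopes. So a short segment in the direction $\vv$ is a branch $c_\vv$. Columns $j$ and $j+1$ of $\Phi_{c_\vv}(0)$ are eigenvectors of $J(\vv)$ for its negative and its positive eigenvalue respectively, and the other columns do not depend on $\vv$, up to phases.

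The pair $(c_\vv,c_{-\vv})$ proves (i). If $J(\vv)$ and $J(\ww)$ are linearly independent, they have no common eigenbasis, and $(c_\vv,c_\ww)$ proves (ii).

For (iii), let $\uu\to\bar\uu$ along a branch $c$. Let $\phi_l$ be the columns of $\Phi_c$, extended smoothly near $\uu$, and put
\[
\mu(\vv)=\langle\phi_{j+1},\partial_\vv H(\uu)\phi_j\rangle,\qquad \Delta=\lambda_{j+1}(\uu)-\lambda_j(\uu).
\]
Differentiating the eigenvalue equation, we find
\[
\langle\phi_{j+1},\partial_\vv\phi_j\rangle=-\mu(\vv)/\Delta,\qquad \langle\phi_j,\partial_\vv\phi_{j+1}\rangle=\overline{\mu(\vv)}/\Delta .
\]
The components of $\partial_\vv\phi_j$ and $\partial_\vv\phi_{j+1}$ orthogonal to both $\phi_j$ and $\phi_{j+1}$ stay bounded, because the two levels stay separated from the rest of the spectrum. The numbers $\langle\phi_l,\partial_\vv\phi_l\rangle$ are imaginary and do not contribute to $\Omega_l$. Therefore
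\[
(\Omega_{j+1}-\Omega_j)(\vv,\ww)=4\Delta^{-2}\,\mathrm{Im}\big(\overline{\mu(\vv)}\mu(\ww)\big)+O(1).
\]
As $\uu\to\bar\uu$, $\mu(\vv)$ tends to an off-diagonal entry of $J(\vv)$ in a fixed orthonormal basis. Since $J$ is onto, we can choose $\vv,\ww$ with $\mu(\vv)\to1$ and $\mu(\ww)\to i$. The right-hand side then tends to infinity.
\end{proof}

As an example with two inputs, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices and let
\[
H(\uu)=u_1\sigma_1+u_2\sigma_2+|\uu|^2\sigma_3,\qquad \uu\in\R^2.
\]
The origin is the only degeneracy, and it has rank two. The curvatures are $\pm\frac12$ times the pull-back of the area form of the sphere by the direction of $(u_1,u_2,|\uu|^2)$, and this pull-back is not zero. Hence {\bf (H3)} and {\bf (H4)} hold. They also hold for $|\uu|^2H(\uu)$, which has the same eigenvectors and whose gap vanishes to third order in every direction.

\subsection{The basic control algorithm}

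Let $\uu,\uu'\in\omega$. We denote by $\cS(\uu',\uu)$ the set of $U(n)$-valued germs $x$ for which there are an admissible path $\gamma$ from $\uu$ to $\uu'$ and a real function $\vartheta$ such that
\begin{equation}\label{real}
U_\gamma(T)F(\uu)=e^{i\vartheta(T)}F(\uu')\,x(T)+O(T^{-N}).
\end{equation}
Our goal is to show that this set contains all constant germs.

For $\beta>0$, let $\cK_\beta$ be the set of unitary germs of the form $e^{i\vartheta(T)}(\id+O(T^{-\beta}))$. It is a normal subgroup of the group of all unitary germs. The following rules will be used without further mention.
\begin{itemize}
\item The set $\cS(\uu',\uu)$ is stable under multiplication by $\cK_N$.
\item We have $\cS(\uu'',\uu')\,\cS(\uu',\uu)\subset\cS(\uu'',\uu)$, by concatenation of paths and unitarity of the propagators.
\item If $x\in\cS(\uu',\uu)$ and $\kappa>0$, then $x(\kappa T)\in\cS(\uu',\uu)$, because the path $\gamma(\cdot/\kappa)$ has propagator $U_\gamma(\kappa T)$.
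\item If $\uu\in\omega_0$ and $t>0$, then $e^{-iTt\Lambda(\uu)}\in\cS(\uu,\uu)$, by means of a constant path.
\end{itemize}

Let $\mathcal V$ be the real span of the matrices $\Lambda(\uu)$, $\uu\in\omega_0$. It contains $a_c$ for every branch $c$. Apply Theorem~\ref{t:adia} to each branch of a leg $\ell$ from $\bar\uu$. All branches but the first give diagonal factors, so we obtain $a_\ell\in\mathcal V$ and unitary germs $S_\ell^\pm\in\cA$ with
\begin{equation}\label{leg}
e^{-iTa_\ell}S_\ell^+\in\cS(\uu_0,\bar\uu),\qquad S_\ell^-e^{-iTa_\ell}\in\cS(\bar\uu,\uu_0),\qquad (S_\ell^\pm)_\infty=h(\ell)^{\pm1}.
\end{equation}
If $\bar\uu\in\omega_0$, the germs $S_\ell^\pm$ are diagonal.

We now consider the two semigroups
\[
\cS=\cS(\uu_0,\uu_0),\qquad \cS_0=\bigcup_{\alpha>0}\cS\,\cK_\alpha .
\]
The second consists of the germs implemented by some loop at $\uu_0$, up to a global phase, with error $O(T^{-\alpha})$ for some $\alpha>0$.

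\begin{proposition}\label{p:echo}
Assume {\bf (H3)}. Then the inverse of every diagonal element of $\cS_0$ belongs to $\cS_0$, and $\cG\subset\cS_0$.
\end{proposition}

\begin{proof}
If $\ell,\ell'$ are legs from a common point, \eqref{leg} gives
\begin{equation}\label{lasso}
e^{-iTa_{\ell'}}\,h(\ell')h(\ell)^{-1}\,e^{-iTa_\ell}\in\cS_0 .
\end{equation}
When the first branches form a crossing, this germ is monomial, with the permutation of the crossing. By {\bf (H3)}, $\cS_0$ therefore contains a monomial germ $Z_\sigma$ with any given permutation $\sigma$.

Let $Z$ be such a germ for a cycle of length $n$, and let $D\in\cS_0$ be diagonal. Then $(DZ)^n$ is scalar, since each of its diagonal entries is the product of all the nonzero entries of $DZ$. So $D^{-1}$ is a scalar multiple of $Z(DZ)^{n-1}$, which proves the first claim. Since $Z_\sigma^{n!}$ is diagonal, we also get $Z_\sigma^{-1}\in\cS_0$.

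By the first claim, $e^{iTt\Lambda(\uu_0)}\in\cS_0$ for all real $t$. Conjugating by the $Z_\sigma$ and using \eqref{span}, we find that $e^{iTa}\in\cS_0$ for every real diagonal matrix $a$. We may thus remove the outer factors in \eqref{lasso}. The family of matrices $h(\ell')h(\ell)^{-1}$ is closed under inversion, so $\cG\subset\cS_0$.
\end{proof}

Under {\bf (H3)} and {\bf (H4)}, every unitary matrix is thus obtained in the limit along a fixed loop. However, the rate given by this argument may be a small power of $\eps$.

\section{An improvement of the precision of the algorithm: inversion and extrapolation}\label{s:impr}

Running a path backwards does not invert its propagator. The first step is to show that accurate inverses are nevertheless available. The proof is a variant of the self-correcting sequences of \cite{BGT}.

\begin{lemma}\label{l:inv}
Assume {\bf (H3)} and {\bf (H4)}. If $x\in\cS$ and $x^{-1}\in\cS_0$, then $x^{-1}\in\cS$.
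\end{lemma}

\begin{proof}
Let $\mathcal P$ be the finite group of monomial matrices whose nonzero entries are $\pm1$. Only scalars commute with $\mathcal P$. Hence $\sum_{g\in\mathcal P}gXg^{-1}=0$ for every traceless $X$, that is,
\begin{equation}\label{twirl}
\sum_{g\in\mathcal P\setminus\{\id\}}gXg^{-1}=-X .
\end{equation}
By assumption and by Proposition~\ref{p:echo}, there are $\alpha>0$, a germ $y\in\cS$ with $xy\in\cK_\alpha$, and germs $x_g\in\cS\cap g\cK_\alpha$ for $g\in\mathcal P$. We prove by induction that, for $\beta=\alpha,2\alpha,\dots$, there are $y,y_g\in\cS$ such that
\begin{equation}\label{ind}
xy\in\cK_\beta,\qquad x_gy_g\in\cK_\beta\quad(g\in\mathcal P).
\end{equation}
For $\beta=\alpha$, take $y_g=x_{g^{-1}}$.

Suppose that \eqref{ind} holds for some $\beta\ge\alpha$, and write $\equiv$ for equality modulo $\cK_{\beta+\alpha}$. Every $z\in\cK_\beta$ is a scalar multiple of $e^{X}$, with $X$ traceless, skew-Hermitian and $O(T^{-\beta})$. Since $2\beta\ge\beta+\alpha$, multiplication in $\cK_\beta$ corresponds, modulo $\cK_{\beta+\alpha}$, to addition of these exponents. In particular it is commutative modulo $\cK_{\beta+\alpha}$. With the factors in a fixed order, define
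\[
W(z)=\prod_{g\in\mathcal P\setminus\{\id\}}x_g\,z\,y_g,\qquad z_0=W(\id)\in\cS\cap\cK_\beta .
\]
We have $x_gzy_g=(x_gzx_g^{-1})(x_gy_g)$ and $x_gzx_g^{-1}\equiv e^{gXg^{-1}}$. So \eqref{twirl} gives $W(z)\equiv z_0z^{-1}$. Consequently
\[
z^\sharp:=W(z)\,W(z_0^2)\equiv z_0z^{-1}z_0z_0^{-2}\equiv z^{-1},
\]
and $z^\sharp\in\cS$ whenever $z\in\cS\cap\cK_\beta$. Replacing $y$ by $y(xy)^\sharp$ and $y_g$ by $y_g(x_gy_g)^\sharp$, we obtain \eqref{ind} with $\beta+\alpha$ in place of $\beta$.

Once $\beta\ge N$, we have $x^{-1}\in y\,\cK_N\subset\cS$.
\end{proof}

The second step removes the dynamical phases to order $N$.

\begin{lemma}\label{l:dyn}
Assume {\bf (H3)} and {\bf (H4)}. Then $e^{iTa}\in\cS$ for every $a\in\mathcal V$.
\end{lemma}

\begin{proof}
Let $\uu\in\omega_0$ and $t>0$. By \eqref{leg}, there are diagonal germs $D^+\in\cS(\uu_0,\uu)$ and $D^-\in\cS(\uu,\uu_0)$. Both $D^+D^-$ and $D^+e^{-iTt\Lambda(\uu)}D^-$ are diagonal elements of $\cS$. By Proposition~\ref{p:echo} and Lemma~\ref{l:inv}, their inverses belong to $\cS$. Taking quotients, we get $e^{\pm iTt\Lambda(\uu)}\in\cS$. Every $e^{iTa}$ with $a\in\mathcal V$ is a finite product of such germs.
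\end{proof}

The third step is the extrapolation. The choice of the dilation factor follows \cite{KLV}.

\begin{lemma}\label{l:rich}
Let $S\in\cA$ be a unitary germ with $S\in\cS(\uu',\uu)$ and $S^{-1}\in\cS(\uu,\uu')$. Then $S_\infty\in\cS(\uu',\uu)$ and $S_\infty^{-1}\in\cS(\uu,\uu')$.
\end{lemma}

\begin{proof}
If all the polynomials in \eqref{exp} vanish, there is nothing to prove. Otherwise let $p_j$ be the first nonzero one, put $\kappa=2^{q/j}$, and define
\[
\widehat S(T)=S(\kappa T)\,S(T)^{-1}S(\kappa T).
\]
Then $\widehat S$ satisfies the assumptions of the lemma, with the same $q$ and the same limit $S_\infty$. Its polynomials of index less than $j$ vanish, and the one of index $j$ is
\[
2\kappa^{-j/q}p_j(s+\log\kappa)-p_j(s)=p_j(s+\log\kappa)-p_j(s).
\]
This polynomial is zero if $p_j$ is constant, and has lower degree than $p_j$ otherwise. Finitely many repetitions therefore remove the term of index $j$. We proceed in the same way with the following indices, up to $qN$.
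\end{proof}

\subsection{A controllability result on the unitary group}

\begin{theorem}\label{t:main}
Let $H(\cdot)$ satisfy {\bf (H0)}--{\bf (H4)}. Let $\uu^s,\uu^f\in\omega$, let $G:\cE(\uu^s)\to\cE(\uu^f)$ be unitary, and let $N\ge1$. Then there are a tame path $\gamma:[0,1]\to\omega$ of class $\mathcal C^N$ from $\uu^s$ to $\uu^f$, a constant $C>0$ and a real function $\vartheta$ such that, for every $\eps>0$ and every $\psi^s\in\cE(\uu^s)$,
\[
\big\|\psi(1/\eps)-e^{i\vartheta(\eps)}G\psi^s\big\|\le C\eps^N\|\psi^s\| ,
\]
where $\psi$ is the solution of \eqref{schr} with $\uu(t)=\gamma(\eps t)$ and $\psi(0)=\psi^s$.
\end{theorem}

\begin{proof}
Let $\ell$ be a leg from any point $\bar\uu$. By \eqref{leg} and Lemma~\ref{l:dyn},
\[
S_\ell^+\in\cS(\uu_0,\bar\uu),\qquad S_\ell^-\in\cS(\bar\uu,\uu_0).
\]
The germ $x=S_\ell^+S_\ell^-$ belongs to $\cS\cap\cK_\alpha$ for some $\alpha>0$. Hence $x^{-1}=x\,x^{-2}\in\cS_0$, and Lemma~\ref{l:inv} gives $x^{-1}\in\cS$. It follows that $(S_\ell^+)^{-1}=S_\ell^-x^{-1}\in\cS(\bar\uu,\uu_0)$. Applying Lemma~\ref{l:rich} to $S_\ell^+$, we obtain
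\[
h(\ell)\in\cS(\uu_0,\bar\uu),\qquad h(\ell)^{-1}\in\cS(\bar\uu,\uu_0).
\]
This holds for every leg, so $\cS$ contains $\cG=U(n)$.

Now take legs $\ell^s$ from $\uu^s$ and $\ell^f$ from $\uu^f$, and let $g=F(\uu^f)^*GF(\uu^s)$. Then
\[
g=h(\ell^f)^{-1}\cdot\big(h(\ell^f)\,g\,h(\ell^s)^{-1}\big)\cdot h(\ell^s)\in\cS(\uu^f,\uu^s).
\]
So some admissible path satisfies \eqref{real} with the constant germ $g$. Rescaling its interval of definition to $[0,1]$ only dilates $T$. This proves the estimate for small $\eps$. It extends to all $\eps>0$ after enlarging $C$, since the left-hand side is at most $2\|\psi^s\|$.
\end{proof}

\begin{corollary}\label{c:main}
Let $H(\cdot)$ satisfy {\bf (H0)}--{\bf (H2)}. Assume that for each $j=1,\dots,n-1$ there is a double point of level $j$ and nonzero rank, and that one of these points has rank three. Then the conclusion of Theorem~\ref{t:main} holds.
\end{corollary}

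\begin{proof}
Proposition~\ref{p:double}(i) gives {\bf (H3)}. Parts (ii) and (iii), together with Proposition~\ref{p:hol}, give {\bf (H4)}.
\end{proof}

\begin{remark}\label{r:conn}
In \cite[Theorem 4.9]{CM}, there is a double point of rank three for every $j$. Hypothesis {\bf (H2)} is not listed there, but the path is required to join $\uu^s$, the conical points and $\uu^f$ while avoiding every other degeneracy. When this is possible, $\uu^s$, $\uu^f$ and small punctured balls around the conical points lie in one component of $\omega_0$. Replacing $\omega$ by the union of this component and the conical points gives {\bf (H2)}. Corollary~\ref{c:main} then contains \eqref{old}.

Some assumption of this kind is needed in Corollary~\ref{c:main}. On $\C^2\oplus\C$, the Hamiltonian
\[
\big(u_1\sigma_1+u_2\sigma_2+(u_3^2-1)\sigma_3\big)\oplus u_3
\]
has double points of rank three, of levels $1$ and $2$, at $(0,0,1)$ and $(0,0,-1)$. Yet no control couples the two summands.
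\end{remark}

\subsection{Necessity of the conditions on the intersections}

\begin{theorem}\label{t:nec}
Let $H(\cdot)$ satisfy {\bf (H0)}--{\bf (H2)}. Let $g\in U(n)$, and let $\gamma$ be a tame loop at $\uu_0$ such that
\begin{equation}\label{lim}
\lim_{T\to\infty}\ \min_{\vartheta\in\R}\big\|U_\gamma(T)F(\uu_0)-e^{i\vartheta}F(\uu_0)g\big\|=0 .
\end{equation}
Then $g\in\cG$. If every point of $\omega\setminus\omega_0$ is a double point, then {\bf (H3)} holds as well.

Consequently, when all degeneracies are double points, {\bf (H3)} and {\bf (H4)} together are necessary and sufficient for every $g\in U(n)$ to satisfy \eqref{lim} along some tame loop.
\end{theorem}

\begin{proof}
Let $\tau_1<\dots<\tau_r$ be the times at which $\gamma\notin\omega_0$, and set $\tau_0=0$, $\tau_{r+1}=L$. On each interval $[\tau_k,\tau_{k+1}]$ choose a continuous, piecewise smooth parallel eigenframe $V_k$, with $V_0(0)=F(\uu_0)$. Put
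\[
a_k=\int_{\tau_k}^{\tau_{k+1}}\Lambda(\gamma(\tau))\,d\tau,\qquad M_k=V_k(\tau_k)^*V_{k-1}(\tau_k),\qquad D=F(\uu_0)^*V_r(L).
\]
The matrix $D$ is diagonal. Up to diagonal unitary factors, $M_k$ is the matrix $M(c,c')$ of the incoming and outgoing branches at $\gamma(\tau_k)$.

On a compact subinterval of $(\tau_k,\tau_{k+1})$, the classical adiabatic theorem \cite{Teufel} says that the evolution follows $V_ke^{-iT\int\Lambda}$ up to $O(1/T)$. On an interval of length $\delta$ next to an endpoint, the same holds up to $O(\delta)$, uniformly in $T$, by \eqref{duh}. Letting $T\to\infty$ and then $\delta\to0$, we get $U_\gamma(T)F(\uu_0)=F(\uu_0)Y(T)+o(1)$, where
\begin{equation}\label{Y}
Y(T)=D\,e^{-iTa_r}M_r\,e^{-iTa_{r-1}}\cdots M_1\,e^{-iTa_0}.
\end{equation}
Replace each $a_k$ by its traceless part. This multiplies $Y(T)$ by a scalar and leaves $Y(0)$ unchanged. By Dirichlet's approximation theorem there is a sequence $T_\nu\to\infty$ with $e^{-iT_\nu a_k}\to\id$ for all $k$. By \eqref{lim}, $Y(T)=\lim_\nu Y(T+T_\nu)$ is then a scalar multiple of $g$ for every $T$. Since $Y$ is continuous and $\det Y$ is constant, $Y$ is constant.

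Each piece of $\gamma$ runs forwards or backwards over a subarc of a branch, and this subarc is itself a branch $c$ after an affine change of parameter. The matrix $Y(0)$ is the ordered product of the corresponding $h(c)^{\pm1}$. Choose a leg $\ell_\uu$ from each endpoint $\uu$ of a piece, with $\ell_{\uu_0}$ constant. Since $(c,\ell_{c(1)})$ is a leg from $c(0)$, we have
\[
h(\ell_{c(1)})\,h(c)\,h(\ell_{c(0)})^{-1}\in\cG .
\]
The product along $\gamma$ of these elements, or of their inverses, telescopes to $Y(0)$. Hence $g\in\cG$.

Now fix $1\le j<n$. By the Cauchy--Binet formula, the upper left $j\times j$ minor of $Y(T)$ is a linear combination of the exponentials
\[
\exp\Big(-iT\sum_{k=0}^r\sum_{l\in I_k}(a_k)_{ll}\Big),
\]
where the $I_k\subset\{1,\dots,n\}$ have $j$ elements. The entries of each $a_k$ are strictly increasing and have sum zero. So the double sum has a negative minimum, attained only when every $I_k$ equals $\{1,\dots,j\}$. As $Y$ is constant, the coefficient of this exponential vanishes. That coefficient is the product of the upper left $j\times j$ minors of $D,M_r,\dots,M_1$. Hence $r\geq1$, and this minor vanishes for some $M_k$.

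Suppose that $\gamma(\tau_k)$ is a double point. Then the unitary matrix $M_k$ is diagonal except for one $2\times2$ block. Its minor can vanish only if the block occupies the positions $j,j+1$ and has zero diagonal. We thus have a crossing with permutation $(j\ j{+}1)$ for each $j$, which proves {\bf (H3)}. The last statement follows from this and from Theorem~\ref{t:main}.
\end{proof}

\section{Final remarks}\label{s:final}

Theorem~\ref{t:main} covers the problem discussed in \cite[Section 5]{CM} of concentrating a given superposition in a single level, and it does so with a path that does not depend on the speed. The independence from $\eps$ also gives a robustness property. If $H$ is multiplied by an unknown factor $\kappa\ge1$, the same control implements the same map $G$, up to a global phase, with the same error bound.

Complex Hamiltonians are essential. Suppose that all the $H(\uu)$ commute with a complex conjugation, as in \cite{BCMS}. Then the $F(\uu)$ can be chosen real, and every holonomy is a real orthogonal matrix. By Theorem~\ref{t:nec}, tame loops can produce only scalar multiples of such matrices. So the real two-input setting of \cite{BCMS} and the three-input setting of \cite{CM}, which give the same result for populations, differ as soon as phases are taken into account.

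The global phase cannot in general be removed along tame loops. If the eigenvalues in $\Sigma$ are positive, the determinant of \eqref{Y} has no limit as $T\to\infty$.

Finally, the result has some limitations. The path is a finite concatenation of rescaled copies of the paths $\gamma_c^\pm$ and of waiting periods. The number of pieces and the constant $C$ depend on $N$, and we have not estimated them. The intersections must be hit exactly, and the ratios between the durations of the pieces must be respected. The necessity statement concerns tame paths only. It says nothing, for instance, about paths that spend a positive time in the degeneracy set.

\appendix

\section{Proof of the adiabatic expansion}\label{app}

We use the following consequence of resolution of singularities.

\begin{theorem}[{\cite[Theorem 6.3]{AGV}}]\label{t:osc}
Let $\Psi$ be a nonconstant real analytic function near a critical point $\zeta^0\in\R^d$. If $b$ is smooth and supported in a sufficiently small neighbourhood of $\zeta^0$, then, as $T\to+\infty$, there is an asymptotic expansion
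\[
\int e^{iT\Psi}b\,d\zeta\ \sim\ e^{iT\Psi(\zeta^0)}\sum_\beta\sum_{k=0}^{d-1}C_{\beta,k}\,T^{-\beta}(\log T)^k ,
\]
where $\beta$ runs over finitely many arithmetic progressions of positive rational numbers.
\end{theorem}

The critical point need not be isolated. Away from critical points, such integrals decay faster than any power of $T$. By a partition of unity we conclude the following. If $\Psi$ is analytic and nonconstant on an open ball and \emph{vanishes at all its critical points}, and $b$ is smooth with compact support in the ball, then $\int e^{iT\Psi}b\,d\zeta$ has the form \eqref{exp} with limit zero.

\begin{proof}[Proof of Theorem~\ref{t:adia}]
We write $H,P,\Lambda,\lambda_l$ for these objects evaluated at $\gamma_c^+(\tau)$, and we set $Q=\id-P$ and $V_0(\tau)=\Phi_c(\eta_0(\tau))$. All of them are smooth on $[0,1]$, and the $\lambda_l$ are analytic on $[0,2/3)$. If $c$ is regular, let $\chi=1$ on $[0,1]$. Otherwise, let $\chi$ be a smooth function equal to $0$ near $0$ and to $1$ on $[1/2,1]$.

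\medskip\noindent
\emph{Step 1: reduction to $n$ dimensions.}
We look for $V=\sum_{k=0}^N\eps^kV_k$, with $V_k(\tau):\C^n\to\cD$, and for a matrix $B=\sum_{k=1}^N\eps^{k-1}B_k$, such that
\begin{equation}\label{intertw}
HV-i\eps\dot V=V(\Lambda+\eps B)+O(\eps^{N+1}).
\end{equation}
At order $k$, for $1\le k\le N$, this reads
\begin{equation}\label{rec}
HV_k-V_k\Lambda-V_0B_k=R_k,\qquad R_k:=i\dot V_{k-1}+\sum_{r=1}^{k-1}V_rB_{k-r}.
\end{equation}
Let $\rho=V_0^*R_k$. For $j\ne l$ we set
\[
(V_0^*V_k)_{jl}=\frac{\chi\rho_{jl}}{\lambda_j-\lambda_l},\qquad (B_k)_{jl}=(\chi-1)\rho_{jl},
\]
and for every $l$ we set
\[
(V_0^*V_k)_{ll}=0,\qquad (B_k)_{ll}=-\rho_{ll},\qquad QV_ke_l=(H-\lambda_l+iP)^{-1}QR_ke_l .
\]
The operator $H-\lambda_l+iP:\cD\to\cH$ is invertible by {\bf (H1)}, commutes with $Q$, and depends smoothly on $\tau$. So these formulas define smooth $V_k$ and $B_k$. Applying $V_0^*$ and $Q$ to \eqref{rec} shows that they solve it.

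Since $\dot V_0=O(\tau^N)$, induction shows that $R_k$, $V_k$ and $B_k$ are $O(\tau^{N+1-k})$ at $\tau=0$. Likewise they vanish near $\tau=1$. Hence $V(0)=\Phi_c(0)$ and $V(1)=F(c(1))$.

Let $y$ solve $i\dot y=(T\Lambda+B)y$ with $y(0)=\id$. As $\Lambda$ is Hermitian, $y$ is bounded uniformly for $T\geq1$. By \eqref{intertw}, $(i\partial_\tau-TH)(Vy)=O(T^{-N})$. Using \eqref{duh} and $F(c(0))=\Phi_c(0)h(c)$, we get
\begin{equation}\label{red}
U_{\gamma_c^+}(T)F(c(0))=F(c(1))\,y(1)\,h(c)+O(T^{-N}).
\end{equation}

Split $B=B^{\rm d}+B^{\rm o}$ into its diagonal and off-diagonal parts, and set
\[
\Theta(\tau)=\diag(\Theta_l(\tau))=\int_0^\tau\Lambda,\qquad E(\tau,\eps)=\exp\Big(-i\int_0^\tau B^{\rm d}\Big),\qquad y=e^{-iT\Theta}Ez .
\]
The diagonal of $B_1$ vanishes because $V_0$ is parallel. Therefore $E(1,1/T)$ belongs to $\cA$ and tends to $\id$. The function $z$ is uniformly bounded and solves $\dot z=Az$, $z(0)=\id$, where
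\[
A_{jl}=e^{iT(\Theta_j-\Theta_l)}\,b_{jl}(\tau,\eps),\qquad b=-iE^{-1}B^{\rm o}E .
\]
The matrix $b$ is smooth in $(\tau,\eps)$, has zero diagonal, and vanishes for $\tau\ge1/2$. If $c$ is regular, then $b=0$ and $z=\id$. In the next two steps we show that, in general, $z(1)\in\cA$ with limit $\id$.

\medskip\noindent
\emph{Step 2: truncation of the Dyson series.}
By analyticity there are $c_0>0$ and an integer $\nu\geq0$ such that $|\lambda_j-\lambda_l|\ge c_0\tau^\nu$ on $[0,1/2]$ for $j\ne l$. Let $\delta=1/(2\nu+1)$. Estimating directly on $[0,T^{-\delta}]$ and integrating by parts once elsewhere, we find
\[
\sup_{\tau',\tau}\Big\|\int_{\tau'}^{\tau}A\Big\|\le C\big(T^{-\delta}+T^{-1+2\nu\delta}\big)=2CT^{-\delta}.
\]
Let $(Kf)(\tau)=\int_0^\tau Af$, acting on continuous matrix functions with the supremum norm. By Fubini's theorem,
\[
(K^2f)(\tau)=\int_0^\tau\Big(\int_{\tau'}^\tau A\Big)A(\tau')f(\tau')\,d\tau' ,
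\]
so $\|K^2\|=O(T^{-\delta})$. Choose an integer $R\ge N/\delta$. Iterating $z=\id+Kz$ gives
\[
z(1)=\id+\sum_{r=1}^{2R-1}(K^r\id)(1)+O(T^{-N}).
\]

\medskip\noindent
\emph{Step 3: the terms of the series do not oscillate.}
Expand $b$ in powers of $\eps$ up to a remainder $O(\eps^N)$. Modulo $O(T^{-N})$, each entry of $(K^r\id)(1)$ becomes a finite sum of nonnegative powers of $\eps$ times integrals
\[
\int_{0\le\tau_1\le\dots\le\tau_r}e^{iT\Psi}\prod_{k=1}^rb_k(\tau_k)\,d\tau,\qquad
\Psi=\sum_{k=1}^r(\Theta_{l_k}-\Theta_{l_{k-1}})(\tau_k).
\]
Here $l_k\ne l_{k-1}$, and the $b_k$ are smooth on $[0,\infty)$ and vanish on $[1/2,\infty)$. Substitute
\[
\tau_k=|\zeta_1|^2+\dots+|\zeta_k|^2,\qquad \zeta_1,\dots,\zeta_r\in\R^2 .
\]
Since $\int_0^\infty f(s)\,ds=\pi^{-1}\int_{\R^2}f(|\zeta|^2)\,d\zeta$, the integral equals $\pi^{-r}$ times the integral of the same expression over $\R^{2r}$. The amplitude is now smooth and supported in $\{|\zeta|^2\le1/2\}$, and the phase is analytic on the ball $\{|\zeta|^2<2/3\}$.

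Let $\zeta$ be a critical point of $\Psi$ in this ball. Let $k_1<\dots<k_s$ be the indices with $\zeta_k\ne0$, and put $k_{s+1}=r+1$. Differentiating with respect to $\zeta_{k_p}$ gives
\[
\sum_{k\ge k_p}(\lambda_{l_k}-\lambda_{l_{k-1}})(\tau_k)=0,\qquad p=1,\dots,s.
\]
By subtraction, the sum over each block $k_p\le k<k_{p+1}$ vanishes. Within a block, all the $\tau_k$ have a common value $\tau>0$. The sum therefore telescopes to $\lambda_l(\tau)-\lambda_{l'}(\tau)$, with $l=l_{k_{p+1}-1}$ and $l'=l_{k_p-1}$. The eigenvalues are simple for $\tau>0$, so $l=l'$. The contribution of the block to $\Psi$ telescopes in the same way, to $\Theta_l(\tau)-\Theta_{l'}(\tau)=0$. For the indices $k<k_1$ we have $\tau_k=0$, and $\Theta(0)=0$. Hence $\Psi(\zeta)=0$.

The same argument shows that no point with all $\zeta_k\ne0$ is critical, so $\Psi$ is not constant. By Theorem~\ref{t:osc} and the observation following it, $z(1)\in\cA$ with limit $\id$.

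\medskip\noindent
\emph{Step 4: conclusion.}
Since $\Theta(1)=a_c$, formula \eqref{red} gives the first estimate of the theorem with $S^+=E(1,1/T)\,z(1)\,h(c)$. This germ belongs to $\cA$, tends to $h(c)$, and is diagonal if $c$ is regular. The left-hand side of \eqref{red} is an isometry, so $(S^+)^*S^+=\id+O(T^{-N})$. Replacing $S^+$ by the unitary factor of its polar decomposition changes it by $O(T^{-N})$ and preserves these properties.

For the reversed path, observe that $U_{\gamma_c^-}(T)$ is the inverse of the propagator $\widetilde U(T)$ of $-TH(\gamma_c^+(\tau))$. The argument above did not use the ordering of the eigenvalues. It thus applies to $-H$, with the same eigenframe and with $-\Lambda$ in place of $\Lambda$, and gives
\[
\widetilde U(T)F(c(0))=F(c(1))\,e^{iTa_c}\widetilde S(T)+O(T^{-N}),
\]
where $\widetilde S$ has the same properties as $S^+$. The second estimate follows with $S^-=\widetilde S^{-1}$.
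\end{proof}

\end{document}
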